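# Adaptive learning rates can reach equilibrium in large congestion games despite chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras proved that Multiplicative Weights Update (MWU) in a two-route congestion game stays Li–Yorke chaotic when its large learning rate is a continuous function of the pseudo-regret. We determine how much adaptivity it takes, in the same model, to bring typical orbits to equilibrium. Let $b$ be the equilibrium flow. Put $\tau(b)=1/(qb(1-b))$ if $b=p/q$ in lowest terms, and $\tau(b)=0$ if $b$ is irrational. Confine the rate to $[a-c\log a,a]$, with $a$ large. If $c>\tau(b)$, a $C^\infty$ rule sends all but an arbitrarily small fraction of initial conditions to equilibrium in finite time. If $c<\tau(b)$, only a vanishing fraction can converge, however the rates are chosen. Convergence of almost every orbit at arbitrarily large rates is achievable by a continuous rule exactly when $b$ is irrational. At the rates we construct, arbitrarily small changes of the rule can also make any cycle attract almost every orbit, or produce a scrambled set of full measure.

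## 1. Introduction

MWU finds the equilibrium of a non-atomic congestion game when its learning rate decreases suitably [8]. With a large fixed rate, or equivalently a large population, it becomes chaotic even on two routes [2, 3], and it remains so for heterogeneous agents [4]. Letting the rate respond to payoffs is a classical remedy for non-convergence [5].

Vlatakis-Gkaragkounis, Metaxas, Flokas and Piliouras [1] tested this remedy with rates $a_n=g(r_n)$, where $r_n$ is an average pseudo-regret. For every asymmetric game and every bounded continuous $g$ with large enough values, they proved Li–Yorke chaos. They also proved that $a_n\to a^\star=g(0)$, and suggested that the attractors should be those of MWU with fixed rate $a^\star$ [1, Section 6].

Li–Yorke chaos may involve only a null set of orbits. For rational $b$ and a large fixed rate, almost every orbit approaches a cycle far from equilibrium [6]. Other statistical regimes for fixed rates are described in [7]. One could still hope to strengthen [1] to say that adaptive learning typically fails. This leads to our question:

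> *If all learning rates lie deep in the chaotic regime, must typical orbits miss the equilibrium? If not, how much must the rate vary?*

**Our approach.** We keep the game, the update and the class of rules of [1], and construct rules within that class. Our lower bound on the variation of the rate allows arbitrary sequences of rates.

**Our main results.**

1. The variation needed for most orbits to converge is $(\tau(b)+o(1))\log a$ (Theorem 2). The upper bound uses a $C^\infty$ rule. Analytic rules cannot achieve it.
2. For large $a^\star$, some rule with limit $a^\star$ makes almost every orbit converge if and only if the fixed-rate map has no trapping region avoiding the equilibrium (Theorem 3). Arbitrarily large such $a^\star$ exist if and only if $b$ is irrational (Corollary 1).
3. At these rates, the long-run behavior of almost every initial condition can be prescribed to be that of any orbit of the limit map (Theorem 4).

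Thus the theorem of [1] cannot be improved to non-convergence on a set of positive measure, and its hypotheses do not force the two systems to share attractors.

**Our techniques.** The rule sees only the number $r_n$. It knows neither the time nor the state, and one function must serve all orbits. We use tiny changes of the rate to write the time and the initial condition into the next pseudo-regret. This lets the rule imitate a fully informed controller (Section 4). What such a controller can do is settled in Section 3.

Steering chaotic orbits by small parameter changes goes back to Ott, Grebogi and Yorke [9] and Shinbrot et al. [10]. The link between reachability and trapping regions is standard in control theory [11]. Using controls to transmit information is an idea from decentralized control [12, 13]. Our choice of rates for irrational $b$ is an elementary form of parameter exclusion [14], carried out for two critical points at once.

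## 2. Problem setup and preliminaries

### 2.1. Multiplicative Weights Update

Let $x_n\in(0,1)$ be the fraction of agents on the first route, and let $b\in(0,1)$ be its equilibrium value. With normalized rates $a_n$, the update is

$$x_{n+1}=\frac{x_n}{x_n+(1-x_n)\exp(a_n(x_n-b))}.$$

Write $x=\sigma(y)=1/(1+e^{-y})$, $\phi(y)=\sigma(y)-b$ and $y^*=\sigma^{-1}(b)$. This change of variable preserves null sets and gives

$$y_{n+1}=F_{a_n}(y_n),\qquad F_a(y)=y-a\phi(y).$$

Fix $\kappa>0$ with $|\phi(y)|\ge\kappa\min\{1,|y-y^*|\}$. Since $|\phi|<1$ and $\phi(y)$ has the sign of $y-y^*$,

$$|F_a(y)-y^*|\le\max\{|y-y^*|,a\},\tag{1}$$

$$\frac{F_a(y)-y^*}{y-y^*}\le-2\qquad\text{if }0<|y-y^*|\le1\text{ and }a\ge3/\kappa.\tag{2}$$

For $a>4$ the map $F_a$ has two critical points. Let $\mathcal F(a)$ be the closed interval between its critical values.

**Fact 1** ([1, Lemmas 1–3, Theorem 2]). *There is $a_b\ge3/\kappa$ such that the following holds for $a>a_b$. The interval $\mathcal F(a)$ is mapped onto itself and has $y^*$ in its interior. If $V$ is a compact interval with $y^*$ in its interior, then $F_a^n(V)=\mathcal F(a)$ for all large $n$.*

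### 2.2. Dynamic learning rate model

A *rule* is a continuous function $g:\mathbb R\to J$, where $J\subset(0,\infty)$ is a nondegenerate compact interval. The rules with $g(0)=a^\star$ form a complete metric space $\mathcal G(a^\star,J)$ under the supremum distance. As in [1], we set

$$a_n=g(r_n),\qquad r_0=0,\qquad r_n=\frac1n\sum_{i<n}a_i(x_i-b)=\frac{y_0-y_n}{n}.$$

We write $y_n(v)$ and $r_n(v)$ for the orbit with $y_0=v$. By (1), for any rates in $J$,

$$|r_n(v)|\le\frac{2|v-y^*|+\max J}{n}.\tag{3}$$

### 2.3. Li–Yorke chaos

A set is *scrambled* if any two distinct points $v,v'$ in it satisfy

$$\liminf_n|y_n(v)-y_n(v')|=0<\limsup_n|y_n(v)-y_n(v')|.$$

Orbits are bounded, so the definition is the same in the coordinate $x$. *Li–Yorke chaos* means that an uncountable scrambled set exists.

**Fact 2** ([1, Theorem 4]). *For $b\ne1/2$ there is $d_b$ such that every rule with $\inf g>d_b$ is Li–Yorke chaotic.*

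## 3. Steering and trapping near a fixed learning rate

In this section the rates may be chosen freely. The proofs are in Appendix A.

**Definition 1.** An open interval $A\subset(0,\infty)$ *steers* if every $y\in\mathbb R$ is sent to $y^*$ by a finite composition of maps $F_a$ with $a\in A$. A *trap* for $F_a$ is a nonempty compact set $T$ with $y^*\notin T$ and $F_a(T)\subset\operatorname{int}T$. The map $F_a$ is *exact* if every nondegenerate interval has an iterate containing $\mathcal F(a)$.

For $a>a_b$, an exact map has no trap. The first two lemmas locate the width at which steering becomes possible.

**Lemma 1.** *If $c>\tau(b)$, then $(a-c\log a,a)$ steers for all large $a$.*

**Lemma 2.** *Let $b=p/q$ in lowest terms, $0<c<\tau(b)$ and $\beta=\frac12(1-c/\tau(b))$. For all large $a$ there is a compact set $T\subset\{|y|\ge\beta\log a\}$ such that:*

1. *$F_{a'}(T)\subset T$ for every $a'\in[a-c\log a,a]$;*
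2. *$T$ contains every point of $(a(b-1),ab)$ at distance at least $\log a$ from $(a/q)\mathbb Z$.*

*Consequently, $F_{a'}$ has a trap for every sufficiently large $a'$.*

At special rates, arbitrarily narrow intervals steer.

**Lemma 3.** *Let $a^\star>a_b$. An open interval $A\subset(0,\infty)$ steers if either*

1. *$a^\star\in A$ and $F_{a^\star}$ has no trap, or*
2. *$a^\star\in\overline A$ and $F_{a^\star}$ is exact.*

Such rates exist for every irrational $b$, with no Diophantine condition.

**Theorem 1.** *For every irrational $b\in(0,1)$ there are arbitrarily large $a^\star$ such that $F_{a^\star}$ is exact, all its cycles are repelling, and the orbits of its critical values stay away from its critical points.*

These maps have negative Schwarzian derivative, so by Misiurewicz's theorem [15] they have an absolutely continuous invariant probability measure. We use this only for contrast with the adaptive dynamics.

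## 4. Programming the adaptive learning dynamics

Fix $a^\star>a_b$ and $J\ni a^\star$, and write $F=F_{a^\star}$. The first pseudo-regret $r_1(v)=a^\star\phi(v)$ is a homeomorphism onto an open interval, so it identifies the initial condition. We will keep this information available at all later times.

Call $E\subset\mathbb R$ *thin* if it is compact, nowhere dense and disjoint from the finite set $F^{-1}(y^*)$. A thin set can be partitioned into finitely many compact *pieces* of arbitrarily small diameter. By inner regularity, every measurable set is, up to a null set, a countable disjoint union of thin sets.

### 4.1. Writing into the pseudo-regret

**Lemma 4 (Coding Lemma).** *Let $E$ be thin, $M\subset\mathbb R$ meager and $n\ge1$. Let $Y:E\to\mathbb R\setminus\{y^*\}$ and $\bar\alpha:E\to(0,\infty)$ be continuous. There are continuous functions $\alpha$, arbitrarily uniformly close to $\bar\alpha$, for which*

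$$\rho(v)=\frac{v-F_{\alpha(v)}(Y(v))}{n+1}$$

*is injective and has a nowhere dense image disjoint from $M$. If $M$ is closed, $\rho$ can be taken affine, with nonzero slope, on each of finitely many pieces.*

*Proof.* Let $\bar\rho$ be the function corresponding to $\bar\alpha$, and let $\varepsilon>0$. Partition $E$ into pieces, each mapped by $\bar\rho$ into an interval of length $\varepsilon$. The complement of a meager set contains a Cantor set in every interval. So we can choose pairwise disjoint Cantor sets, one in each of these intervals, all missing $M$.

Each piece is compact and totally disconnected, so it embeds in its Cantor set. Let $\rho$ be the union of these embeddings. It corresponds to

$$\alpha=\bar\alpha+(n+1)\frac{\rho-\bar\rho}{\phi(Y)}.$$

Since $\phi(Y)$ is bounded away from zero, $\alpha\to\bar\alpha$ uniformly as $\varepsilon\to0$.

If $M$ is closed, it is nowhere dense. In that case use affine embeddings into disjoint small intervals missing $M$. ∎

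**Definition 2.** A *program* on a thin set $E$ consists of compact sets $D_n$ and continuous functions $\alpha_n:D_n\to J$, for $n\ge1$, related by

$$D_1=E,\quad Y_1=F,\quad Y_{n+1}=F_{\alpha_n}(Y_n),\quad D_{n+1}=\{v\in D_n:Y_{n+1}(v)\ne y^*\}.$$

Put $\rho_n(v)=(v-Y_n(v))/n$ on $D_n$. The program is *readable* if each $\rho_n$ is injective and the sets $\rho_n(D_n)$ are nowhere dense, pairwise disjoint and miss $0$. It *avoids* $M$ if $\rho_n(D_n)\cap M=\emptyset$ for $n\ge2$.

A rule $g\in\mathcal G(a^\star,J)$ *runs* the program if $g\circ\rho_n=\alpha_n$ for all $n$. By induction, its orbits from $E$ then follow $Y_n$. Any orbit that reaches $y^*$ stays there.

**Lemma 5.** *Let $E$ be thin, $M$ meager, $g\in\mathcal G(a^\star,J)$ and $\delta>0$. Suppose that $A=\operatorname{int}J\cap(a^\star-\delta,a^\star+\delta)$ steers. For either goal below, there is a readable program on $E$ that achieves it, avoids $M$, and satisfies $|\alpha_n-g\circ\rho_n|<2\delta$.*

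- ***Capture:*** *$D_n=\emptyset$ for all large $n$.*
- ***Tracking:*** *$D_n=E$ for all $n$, and $\alpha_n\to a^\star$ and $Y_n-F^n\circ z\to0$ uniformly. Here we assume that $a^\star\in\operatorname{int}J$, and $z:E\to\mathcal F(a^\star)$ is any continuous map such that $F^n(z(v))\ne y^*$ for all $n$ and $v$.*

*Proof.* At each step we propose a continuous rate function and perturb it by Lemma 4. The set to be avoided consists of $M$, the point $0$, the set $r_1(E)$ and all images chosen so far. This gives readability and avoidance. The other conditions imposed at a step are open conditions on compact sets, so they survive a small enough perturbation.

*Waiting.* By (3), there is $N$ such that $|g\circ\rho_n-a^\star|<\delta$ for $n\ge N$, whatever the program. For $n<N$, propose a locally constant rate in $\operatorname{int}J$ that is within $\delta$ of $g\circ\rho_n$ and does not send $Y_n$ to $y^*$. This is possible because the last condition excludes only one rate at each point. From time $N$ on we use only rates in $A$, so the bound $2\delta$ holds at all times.

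*Capture.* For $v\in E$, take a shortest sequence of rates in $A$ sending $Y_N(v)$ to $y^*$. Its last rate is $(y-y^*)/\phi(y)$, where $y\ne y^*$ is the preceding state. This expression stays in $A$ when $v$ and the earlier rates are slightly perturbed.

By compactness, $E$ has finitely many pieces, each served by one such sequence. On each piece, propose the rates of its sequence up to the last step. At the last step use the exact landing rate, without coding.

*Tracking.* Put $z_n=F^n\circ z$. The rate that sends $y$ to $z_{n+1}(v)$ is

$$\frac{y-z_{n+1}(v)}{\phi(y)},\tag{4}$$

and it equals $a^\star$ at $y=z_n(v)$. By compactness there is $\eta_n\in(0,1/n)$ such that, whenever $|y-z_n(v)|<\eta_n$, we have $y\ne y^*$ and (4) lies in $A$ within $1/n$ of $a^\star$.

Fix $v$. Varying the last rate of a shortest steering sequence, we can send $Y_N(v)$ to any point of a neighborhood of $y^*$. Continuing at rate $a^\star$, Fact 1 lets us reach every point of $\mathcal F(a^\star)$ at some time $m$. In particular we can reach $z_m(v)$, along a path that necessarily avoids $y^*$. Nearby initial conditions and rates give $|Y_m-z_m|<\eta_m$, and finitely many pieces again suffice.

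On each piece, for $n\ge m$, propose (4) with $y=Y_n(v)$. Take the coding perturbation so small that $\alpha_n\in A$, $|\alpha_n-a^\star|<1/n$ and $|Y_{n+1}-z_{n+1}|<\eta_{n+1}$. ∎

### 4.2. One rule for countably many programs

**Lemma 6.** *Suppose that $\operatorname{int}J\cap(a^\star-\delta,a^\star+\delta)$ steers for every $\delta>0$. Let $E_1,E_2,\dots$ be disjoint thin sets, each with a goal as in Lemma 5. The rules that achieve all these goals are dense in $\mathcal G(a^\star,J)$.*

*Proof.* Fix $g_0\in\mathcal G(a^\star,J)$ and $\delta>0$, and put $K_0=\{0\}$. Suppose that $g_{k-1}$ and a compact nowhere dense set $K_{k-1}$ have been constructed. Apply Lemma 5 to $E_k$, $g_{k-1}$ and $2^{-k}\delta$, with

$$M=K_{k-1}\cup\bigcup_j r_1(E_j).$$

The sets $\rho_n(D_n)$ miss $K_{k-1}$. For $n\ge2$ this is avoidance. For $n=1$ it holds because $r_1$ is injective and the earlier programs avoided $r_1(E_k)$.

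Put $K_k=K_{k-1}\cup\bigcup_n\rho_n(D_n)$. It is compact by (3) and meager, hence nowhere dense. Define $h$ on $K_k$ by

$$h=0\ \text{ on }K_{k-1},\qquad h=\alpha_n\circ\rho_n^{-1}-g_{k-1}\ \text{ on }\rho_n(D_n).$$

Away from $0$ these disjoint compact sets form a locally finite family, so $h$ is continuous there. It is continuous at $0$ because the program is finite or $\alpha_n\to a^\star$ uniformly.

By Tietze's theorem, $h$ extends continuously to $\mathbb R$ with $|h|\le2^{1-k}\delta$. Let $g_k$ be $g_{k-1}+h$, truncated to $J$. It runs the new program and equals $g_{k-1}$ on $K_{k-1}$. The uniform limit of the $g_k$ runs every program and lies within $2\delta$ of $g_0$. ∎

## 5. Convergence in the adaptive MWU map

In the next theorem, measure means Lebesgue measure in the coordinate $x$.

**Theorem 2.** *Fix $b\in(0,1)$ and $c>0$, and let $J=[a-c\log a,a]$. The following holds for all large $a$.*

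1. *Suppose $c>\tau(b)$. For every $\varepsilon>0$ there are a time $n$ and a $C^\infty$ rule $g:\mathbb R\to J$, with strict global maximum $g(0)=a$, such that $x_n=b$ on an open set of initial conditions of measure greater than $1-\varepsilon$.*
2. *Suppose $c<\tau(b)$, so that $b=p/q$, and let $\beta=\frac12(1-c/\tau(b))$. Outside a set of initial conditions of measure at most $2q(c+2)(\log a)/a$, every sequence of rates in $J$ gives*
$$\min\{x_n,1-x_n\}\le a^{-\beta}\qquad\text{for all }n\ge1.$$

*Proof.* (1) Put $a^\star=a$ and choose a thin set $E$ such that $\sigma(E)$ has measure greater than $1-\varepsilon$. By Lemma 1, $\operatorname{int}J$ steers. Apply the capture case of Lemma 5 with the constant rule, $M=\emptyset$ and $\delta>|J|$. There are finitely many coding steps, and each avoids a compact set. So we may use the affine form of Lemma 4 throughout.

Take a common refinement of the partitions used. On a piece $P$ captured at time $m+1$, the maps $\rho_1,\dots,\rho_m$ are restrictions of smooth maps with nonvanishing derivative. The formulas

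$$Y_n(v)=v-n\rho_n(v),\qquad Y_{m+1}=y^*,\qquad \alpha_n=\frac{Y_n-Y_{n+1}}{\phi(Y_n)}\qquad(1\le n\le m)$$

extend the program smoothly to an open set $U_P\supset P$. If these neighborhoods are small, all rates stay in $\operatorname{int}J$, and the finitely many open sets $\rho_n(U_P)$ are disjoint and miss $0$.

Define $g=\alpha_n\circ\rho_n^{-1}$ near each $\rho_n(P)$. Using a partition of unity, join these functions to a smooth function that equals $a$ at $0$ and takes values in $\operatorname{int}J$ elsewhere. The resulting rule captures a neighborhood of $E$ in bounded time.

(2) Put $L=\log a$. Discard the points $x_0$ within $(c+2)L/a$ of $\{0,1/q,\dots,1\}$. For the remaining points $|y_0|\le L$, so

$$|y_1-a(b-x_0)|\le(c+1)L.$$

The point $a(b-x_0)$ lies in $(a(b-1),ab)$, at distance at least $(c+2)L$ from $(a/q)\mathbb Z$. Hence $y_1$ belongs to the set $T$ of Lemma 2. It follows that $|y_n|\ge\beta L$ for all $n\ge1$. ∎

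*Remark.* No real-analytic rule can satisfy part (1). By (2), an orbit converges to $y^*$ only if it lands there. If $g$ is analytic, so is $y_n(\cdot)$, and it is nonconstant because $y_n(v)-v$ is bounded. So only countably many orbits converge.

We next decide when the exceptional set can be made null.

**Theorem 3.** *For $a^\star>a_b$, the following are equivalent.*

1. *$F_{a^\star}$ has no trap.*
2. *For every $J$ with $a^\star\in\operatorname{int}J$, the rules under which almost every orbit reaches equilibrium in finite time are dense in $\mathcal G(a^\star,J)$.*
3. *Under some rule with $g(0)=a^\star$, almost every orbit converges to equilibrium.*

*Proof.* For (1)⇒(2), cover almost all of $\mathbb R$ by disjoint thin sets and apply Lemmas 3 and 6 with the capture goal. The implication (2)⇒(3) is immediate.

Suppose now that $F=F_{a^\star}$ has a trap $T$, and let $g$ be any rule with $g(0)=a^\star$. We find an open set of orbits that do not converge.

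Put $V=[y^*-1,y^*+1]$. By Fact 1, orbits starting in $T$ enter $\mathcal F(a^\star)$, and $\mathcal F(a^\star)=F^m(V)$ for some $m$. So $F^m(z)\in\operatorname{int}T$ for some $z\in V$. Choose $\delta>0$ so that the maps $F_a$ with $|a-a^\star|<\delta$ satisfy (2) and preserve $T$, and every composition of $m$ of them sends $z$ into $\operatorname{int}T$.

By (3), $r_n\to0$ uniformly on $V$. Each $r_n$ is also continuous and vanishes at $y^*$. Hence there is an open interval $U\ni y^*$ on which $|g(r_n)-a^\star|<\delta$ for every $n$.

By (2) and the intermediate value theorem, $y_n(U)\supset V$ for some $n$. The set $\{v\in U:y_{n+m}(v)\in\operatorname{int}T\}$ is therefore open and nonempty. Its orbits remain in $T$ from time $n+m$ on. ∎

**Corollary 1.** *If $b$ is irrational, there are arbitrarily large $a^\star$ with the following property. For every $\varepsilon\in(0,1)$, some rule with values in $[a^\star-\varepsilon,a^\star]$ and $g(0)=a^\star$ is Li–Yorke chaotic, yet sends almost every orbit to equilibrium in finite time.*

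*If $b$ is rational, every rule with sufficiently large $g(0)$ has a nonempty open set of orbits that do not converge to equilibrium.*

*Proof.* For irrational $b$, combine Theorem 1, Lemma 3(2), Lemma 6 and Fact 2. For rational $b$, combine Lemma 2 with the proof of Theorem 3. ∎

## 6. A note on the attractors of the system

Corollary 1 already separates the two systems. The equilibrium attracts almost every adaptive orbit, but only countably many orbits of the limit map. Much more can be prescribed.

**Theorem 4.** *Suppose that $a^\star>a_b$, that $F=F_{a^\star}$ has no trap, and that $a^\star\in\operatorname{int}J$. For every measurable $z:\mathbb R\to\mathcal F(a^\star)$, a dense set of rules in $\mathcal G(a^\star,J)$ satisfies*

$$y_n(v)-F^n(z(v))\to0\qquad\text{for almost every }v.$$

*Proof.* Let $B$ be the set of $v$ for which the $F$-orbit of $z(v)$ lands on $y^*$. Exhaust $B$, up to a null set, by disjoint thin sets with the capture goal. By Lusin's theorem, its complement can be exhausted by disjoint thin sets on which $z$ is continuous. Give these the tracking goal, and apply Lemmas 3 and 6. ∎

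**Corollary 2.** *Let $b$ be irrational, let $a^\star>a_b$ be given by Theorem 1, and let $a^\star\in\operatorname{int}J$.*

1. *Each cycle of $F$, although repelling, attracts almost every orbit for a dense set of rules in $\mathcal G(a^\star,J)$.*
2. *Each ergodic $F$-invariant probability measure on $\mathcal F(a^\star)$ is the limiting empirical distribution of almost every orbit for a dense set of rules.*
3. *A residual set of rules has a scrambled set of full measure.*

*Proof.* For (1) and (2), take $z$ constant, equal to a point of the cycle or to a generic point of the measure.

For (3), exactness gives a horseshoe for an iterate of $F|_{\mathcal F(a^\star)}$, and hence positive topological entropy. An interval map with positive entropy has a scrambled Cantor set $S$ in which all the upper limits are at least some $d>0$ [17]. At most one point of $S$ lands on $y^*$. Passing to a Cantor subset, we may assume that none does.

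Cover almost all of $\mathbb R$ by disjoint thin sets $E_k$, and let $z$ embed them in disjoint Cantor subsets of $S$. By Lemma 6, a dense set of rules tracks $z$ on every $E_k$.

Let $P_m$ be the compact set of pairs from $E_1\cup\dots\cup E_m$ at distance at least $1/m$. Let $\mathcal U_m$ consist of the rules under which every pair in $P_m$ is closer than $1/m$ at some time after $m$, and farther apart than $d/2$ at some time after $m$. This set is open by compactness, and it contains the dense set just found. For every rule in $\bigcap_m\mathcal U_m$, the set $\bigcup_kE_k$ is scrambled. ∎

Scrambled sets of full measure are known for some continuous interval maps [19]. For smooth multimodal maps with non-flat critical points, including fixed-rate MWU, every measurable scrambled set is null [18].

## 7. Conclusion

The chaos established in [1] is compatible with finite-time convergence of almost every orbit, and also with a scrambled set of full measure. Both occur for arbitrarily close rules with the same limit rate. For rational $b$, convergence of most orbits has a sharp logarithmic cost in the variation of the rate.

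Our rules are tuned to the game and land exactly on a repelling point. They mark the limits of what can be proved, but they are not robust to noise. The rule in Theorem 2 is smooth, while those in Theorems 3 and 4 are only shown to be continuous. We do not know whether a Lipschitz rule can give almost-everywhere convergence at large rates.

## Appendix A. Omitted proofs of Section 3

### A.1. Steering above the threshold

*Proof of Lemma 1.* Put $L=\log a$ and fix $c'\in(\tau(b),c)$. Take $[a_-,a_+]\subset(a-cL,a)$ of length $w=c'L$. Choose an integer $Q$ such that

$$\gamma=c'Qb(1-b)>1,\qquad jb\notin\mathbb Z\quad(0<j<Q).$$

For rational $b$ take $Q=q$. For irrational $b$ any large $Q$ works. Implicit constants below do not depend on $a$ or on the starting point.

After iterating $F_{a_+}$, we may assume that the starting point is within $a$ of $y^*$. Let $R_n$ be the set reachable from it in $n$ steps with rates in $[a_-,a_+]$. It is a compact interval, contained in $[y^*-a,y^*+a]$ by (1). Suppose that no $R_n$ contains $y^*$. Put $\omega_n=1$ if $R_n$ lies to the right of $y^*$, and $\omega_n=0$ otherwise.

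*One step.* Let $[l,u]\subset R_n$. If $\omega_n=1$ and $u\ge L$, apply $F_{a_+}$ to $\max\{l,L\}$ and $F_{a_-}$ to $u$. Since $a(1-\sigma(L))\le1$, we get

$$R_{n+1}\supset[\max\{l,L\}-a_+(1-b)+1,\ u-a_-(1-b)].$$

If $\omega_n=0$ and $l\le-L$, then likewise

$$R_{n+1}\supset[l+a_-b,\ \min\{u,-L\}+a_+b-1].$$

In both cases each endpoint moves by $a(b-\omega_n)+O(L)$, and the length changes by

$$w|\omega_n-b|-1-\ell,\qquad\text{where }\ell=\big|[l,u]\cap[-L,L]\big|\le L+|y^*|.\tag{5}$$

*Some $R_n$ has length at least $L^2$.* By (2), some reachable point is at distance at least $1$ from $y^*$. The next reachable interval has length at least $\kappa w\ge1$. Once $|R_n|\ge1$, there are three cases.

- If $R_n$ meets $\{|y|\le L-\sqrt L\}$, it contains a unit interval on which $|F_{a_+}'|\ge L^2$. Then $|R_{n+1}|\ge L^2$.
- Otherwise, if $R_n\subset[-L,L]$, then $|R_n|\le\sqrt L$ and $|R_{n+1}|\ge\kappa w\ge|R_n|+1$.
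- In the remaining case, (5) applies with $\ell\le\sqrt L$, so again $|R_{n+1}|\ge|R_n|+1$.

The claim follows.

*Long intervals keep growing.* Fix an integer $m$ with $2m(\gamma-1)>3c'+1$. Start from a subinterval of some $R_n$ of length at least $L^2$, and apply the one-step construction $mQ$ times. The length stays above $L^2-O(L)\ge2L$, so every step is allowed.

The endpoints stay within $a$ of $y^*$, so $|\sum(\omega_n-b)|\le3$ over these steps. Since $|\omega-b|=2b(1-b)+(1-2b)(\omega-b)$ for $\omega\in\{0,1\}$,

$$\sum|\omega_n-b|\ge2b(1-b)mQ-3.$$

A loss $\ell>0$ with $\omega_n=1$ requires $|l|\le L$. Two such losses $j<Q$ steps apart would give $a\operatorname{dist}(jb,\mathbb Z)=O(L)$, which is false for large $a$. So there are at most $m$ of them. The same bound holds for losses with $\omega_n=0$, using the upper endpoint.

By (5), the total gain in length is at least

$$\big(2m(\gamma-1)-3c'\big)L-O(1)\ge1.$$

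Repeating this contradicts $|R_n|\le2a$. ∎

### A.2. Trapping below the threshold

*Proof of Lemma 2.* Put $L=\log a$, $w=cL$ and $\lambda=a/q$. Consider the cells $[i\lambda,(i+1)\lambda]$ for $p-q\le i<p$. Define the successor $i^+=i+p$ for $i<0$, and $i^+=i+p-q$ for $i\ge0$. This permutes the $q$ indices cyclically.

Let $\nu_i$ count the negative indices visited strictly after $0$ and strictly before the next visit to $i$. Let $\pi_i$ count the nonnegative indices visited strictly after $-1$ and strictly before the next visit to $i$. Set

$$l_i=L-(wb+1)\nu_i,\qquad u_i=L-(w(1-b)+1)\pi_i,$$

$$T=\bigcup_i\,[i\lambda+l_i,\ (i+1)\lambda-u_i].$$

We have $\nu_i\le q-p$ and $\pi_i\le p$, while $(q-p)b=p(1-b)=1/\tau(b)$. So $\beta L\le l_i,u_i\le L$ for large $a$. This gives property 2 and the bound $|y|\ge\beta L$ on $T$.

For invariance, let $y=i\lambda+\xi\in T$ lie in cell $i$, and let $0\le d\le w$. Write $F_{a-d}(y)=i^+\lambda+\xi'$. Then

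$$\xi'=\begin{cases}\xi+a(1-\sigma(y))+d\phi(y),&i\ge0,\\ \xi-a\sigma(y)+d\phi(y),&i<0.\end{cases}$$

We check that $\xi'\ge l_{i^+}$.

- If $i=0$, then $\xi'\ge\xi+\frac a2e^{-\xi}\ge L$.
- If $i>0$, then $\xi'\ge\xi\ge l_i=l_{i^+}$.
- If $y\le-\lambda/2$, then $\xi'\ge\xi-1-wb\ge l_{i^+}$.
- Otherwise $i=-1$, $\xi>\lambda/2$ and $y\le-\beta L$, so $\xi'\ge\lambda/2-a^{1-\beta}-w\ge L$.

The symmetry $(y,b)\mapsto(-y,1-b)$ gives $\xi'\le\lambda-u_{i^+}$. This proves property 1.

Finally, let $a'$ be interior to $[a-w,a]$ and let $y\in T$. Since $\phi(y)\ne0$, the point $F_{a'}(y)$ is interior to the interval $\{F_{a''}(y):a''\in[a-w,a]\}\subset T$. So $T$ is a trap for $F_{a'}$. Taking $a=a'+1$ gives the last assertion. ∎

### A.3. Steering with arbitrarily small variation

*Proof of Lemma 3.* Let $y\ne y^*$.

(1) Choose a compact interval $A'\subset A\cap(a_b,\infty)$ with $a^\star$ in its interior. Let $T$ be the closure of the set reachable from $y$ with rates in $A'$. It is compact and invariant under all these rates. If it missed $y^*$, it would be a trap, by the last argument of Section A.2. Hence $y^*\in T$.

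For small $\varepsilon>0$, take a controlled orbit at its first entry into the $\varepsilon$-neighborhood of $y^*$. By (2), the preceding point is at distance more than $1$ from $y^*$, so $|\phi|\ge\kappa$ there. Changing the last rate by at most $\varepsilon/\kappa$ makes the orbit land on $y^*$. For small $\varepsilon$ the new rate is still in $A$.

(2) The set $U=\{F_a(y):a\in A\}$ is a nondegenerate interval. By exactness, some $F_{a^\star}^m$ takes values on both sides of $y^*$ on $U$. So does $F_a^m$ for $a\in A$ close to $a^\star$. The intermediate value theorem finishes the proof. ∎

### A.4. Exact maps for irrational equilibria

We first rescale so that the map is close to a rotation outside $[-1,1]$ and strongly expanding inside it. We then choose the rate so that both critical orbits stay away from $\pm1$.

Let $q_k$ be the continued-fraction denominators of $b$, and put $\theta_k=\operatorname{dist}(q_kb,\mathbb Z)$. Since $\theta_{k-1}\ge\theta_k+\theta_{k+1}$, infinitely many $k$ satisfy $\theta_k\le\frac23\theta_{k-1}$. Fix a large such $k$ and put

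$$q=q_k,\qquad\Lambda=1.1/\theta_{k-1},\qquad P_j=-j\Lambda b\quad(0\le j<q).$$

By the three-distance theorem, the points $P_j$ cut $\mathbb R/\Lambda\mathbb Z$ into arcs of lengths $\Lambda\theta_{k-1}$ and $\Lambda(\theta_{k-1}+\theta_k)$. Both lengths lie in $[1.1,1.84]$. All estimates below are uniform as $k\to\infty$, and congruences are modulo $\Lambda$.

For $s\in I_0=[\log\Lambda,\log\Lambda+1]$, put $a=s\Lambda$ and $y=su$. Then $F_a$ becomes

$$G_s(u)=u+\Lambda(b-\sigma(su)),$$

with fixed point $y^*/s=o(1)$. We work in the invariant interval $\mathcal F_s=\mathcal F(a)/s\subset(\Lambda(b-1),\Lambda b)$. Write $\|u\|=\operatorname{dist}(u,\Lambda\mathbb Z)$. On $\mathcal F_s$ we have $|u|\ge\|u\|$, with equality when $\|u\|\le3$.

Put $\chi(u)=\Lambda\sigma'(su)$, so that $G_s'=1-s\chi$. Then

$$\|G_s(u)-u-\Lambda b\|\le\Lambda^{1-|u|},\qquad\chi(u)\le\Lambda^{1-|u|},\tag{6}$$

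and $\chi(u)\ge\Lambda^{1-|u|}/11$ for $|u|\le1$.

Let $\eta=10^{-3}$ and $d_j(u)=\|u-P_j\|$. Say that $u$ *enters at time* $m<q$ if $d_j(u)\ge1+2\eta$ for $j<m$ and $d_m(u)\le1-2\eta$. Call $u$ *$t$-safe* if $|d_j(u)-1|\ge t$ for all $j<q$. Every $2\eta$-safe point enters, because all arcs are shorter than $2$. The entry time is constant on connected sets of such points.

**Lemma A.1.** *Suppose that $u\in\mathcal F_s$ enters at time $m$, and put $u_j=G_s^j(u)$. Then $u_j\equiv u-P_j+o(1)$ for $j\le m$. Moreover $|u_j|\ge1+\eta$ for $j<m$, $|u_m|\le1-\eta$, and*

$$\sum_{j<m}(s+|u_j|)^2\chi(u_j)\le\Lambda^{-\eta/2},\qquad|(G_s^{m+1})'(u)|\ge\Lambda^\eta.\tag{7}$$

*Proof.* The function $\psi(t)=(s+t)^2\Lambda^{1-t}$ decreases for $t\ge0$. A unit interval contains at most two of the numbers $d_j(u)$. Hence

$$\sum_{j<m}\psi(d_j(u)-\eta)\le2\sum_{i\ge0}\psi(1+\eta+i)\le\Lambda^{-\eta/2}.$$

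If $\|u_j-u+P_j\|\le\eta$, then $|u_j|\ge d_j(u)-\eta$. By (6), the next step then increases this error by at most $\psi(d_j(u)-\eta)$. By induction, the error stays below $\Lambda^{-\eta/2}$ up to time $m$. This gives everything except the derivative bound. For that, the first $m$ factors $1-s\chi(u_j)$ have product $1-o(1)$, and the last has modulus at least $s\Lambda^\eta/11-1$. ∎

For curves, primes denote derivatives in $s$. Call a $C^2$ curve $u(s)\in\mathcal F_s$ *steep* if $|u'|\ge1$ and $|u''|\le|u'|^2/2$. For any curve, put $u_j=G_s^j(u(s))$ and $h_j=su_j'+u_j$. Since $|\sigma''|\le\sigma'$,

$$u_{j+1}'=u_j'-\chi(u_j)h_j,\qquad|u_{j+1}''-u_j''|\le\chi(u_j)\big(h_j^2+|su_j''+2u_j'|\big).\tag{8}$$

**Lemma A.2.** *If $u$ is steep and $2\eta$-safe on an interval, with entry time $m$, then $u_{m+1}$ is steep and $|u_{m+1}'|\ge\Lambda^\eta|u'|$.*

*Proof.* As long as $|u_j'|\le2|u'|$ and $|u_j''|\le|u'|^2$, we have $|h_j|\le2(s+|u_j|)|u'|$ and $|su_j''+2u_j'|\le(s+4)|u'|^2$. By (7), (8) and induction, these bounds persist up to time $m$, and

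$$u_m'=(1+o(1))u',\qquad u_m''=u''+o(|u'|^2).$$

At time $m$ we have $h_m=(1+o(1))su'$ and $\chi=\chi(u_m)\ge\Lambda^\eta/11$. Therefore

$$u_{m+1}'=-(1+o(1))\chi su',\qquad u_{m+1}''=O(\chi s^2|u'|^2)=o(|u_{m+1}'|^2).\qquad∎$$

**Lemma A.3.** *Some iterate of each critical point of $G_s$ is a steep curve on $I_0$.*

*Proof.* The critical points are $\pm\zeta(s)$, where $s\chi(\zeta)=1$. By symmetry it suffices to treat $\zeta>0$. The defining equation gives $\zeta=1+o(1)$ and $(s\zeta)'=1/(s(2\sigma(s\zeta)-1))$, so $\zeta'=O(1/s)$. Also $\Lambda(1-\sigma(s\zeta))\le2/s$. Thus the critical value $u=G_s(\zeta)$ satisfies

$$u\equiv1-P_1+o(1),\qquad u'=-\zeta/s,\qquad u''=O(s^{-2}).$$

Let $P_{m+1}\equiv\gamma\in[1.1,1.84]$ be the right neighbor of $P_0=0$. Every other index $1\le i<q$ has $\|1-P_i\|\ge1.2$. So $u$ enters at time $m$, and $u_m=1-\gamma+o(1)$.

While $|u_j'|,|u_j''|\le1$, both increments in (8) are $O((s+|u_j|)^2\chi(u_j))$. By (7), the two derivatives therefore change by only $O(\Lambda^{-\eta/2})$ up to time $m$. Hence $h_m=-\gamma+o(1)$, and (8) gives

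$$u_{m+1}'=(\gamma+o(1))\chi(u_m),\qquad u_{m+1}''=O(\chi(u_m)).$$

Since $\chi(u_m)\to\infty$, this curve is steep. ∎

*Proof of Theorem 1.* Define the *size* of a steep curve $u$ on $I$ as $|I|\min_I|u'|$. We construct nested compact intervals, each carrying a steep iterate of each critical point. Both curves will have size at least $1/8$, and one will have size at least $1/2$. Lemma A.3 starts the construction.

*Choosing the rate.* Given $I$, let $u$ be the curve of smaller size, and put $\mu=\min_I|u'|$. If its size exceeds $1/2$, shrink $I$, keeping a point where the minimum is attained, until the size equals $1/2$. Now $1/8\le\mu|I|\le1/2$, and the other curve has size at least $1/2$.

Steepness gives $|(1/u')'|\le1/2$. Hence $|u'|\le4\mu/3$ on $I$, and $|u(I)|\le2/3$. The points that are not $3\eta$-safe form intervals of length $6\eta$ around the points $P_j\pm1$, modulo $\Lambda$. At most two of these meet $u(I)$, and each has a preimage of length at most $6\eta/\mu\le48\eta|I|$. So $u$ is $3\eta$-safe on a compact subinterval of length $|I|/4$.

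Pass to this subinterval and advance $u$ by Lemma A.2. The new curve has size at least $\Lambda^\eta/32\ge1/2$, and the other has size at least $1/8$. This completes the inductive step.

The intervals shrink to a point $s^\star$. Each curve is advanced infinitely often, since otherwise its size would tend to zero. Put $G=G_{s^\star}$ and $a^\star=s^\star\Lambda$. Each critical orbit of $G$ contains $3\eta$-safe points $w_0,w_1,\dots$ with $w_{i+1}=G^{m_i+1}(w_i)$, where $m_i<q$ is the entry time of $w_i$. By Lemma A.1, the orbits of the critical values stay at distance at least $\eta$ from $\pm1$, and so away from $\pm\zeta$. By (7), they have positive upper Lyapunov exponents.

*All cycles repel.* A direct computation gives

$$2F_a'F_a'''-3(F_a'')^2=-a\sigma'\big(2+(a-12)\sigma'\big)<0,$$

so the Schwarzian derivative is negative. By Singer's theorem [16, Section II.6], a cycle with multiplier of modulus at most $1$ attracts a critical point or an endpoint of $\mathcal F_{s^\star}$. The endpoints are critical values, so either case contradicts the positive exponents.

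*Exactness.* A smooth interval map with non-flat critical points has no wandering intervals. Hence, if all its iterates are monotone on an interval, every point of that interval is asymptotic to a cycle [16, Lemma II.3.1 and Chapter IV]. Here all cycles repel, so such points are eventually periodic. They form a countable set because $G$ is analytic.

It follows that every nondegenerate interval in $\mathcal F_{s^\star}$ has an iterate containing a critical point. It therefore has a nondegenerate iterate $U$ containing some $w_i$.

The points of $U$ within $\eta$ of $w_i$ are $2\eta$-safe. By (7), their image under $G^{m_i+1}$ is an interval containing $w_{i+1}$, of length at least $\Lambda^\eta\min\{|U|,\eta\}$. Repeating this, we obtain an iterate of length at least $3$.

Modulo $\Lambda$, that iterate contains some $[P_j-0.05,P_j+0.05]$. All these points enter at time $j$. By Lemma A.1, their image under $G^j$ covers $[-0.04,0.04]$, a neighborhood of the fixed point. By Fact 1, a further iterate covers $\mathcal F_{s^\star}$.

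Fact 1 also shows that every bounded interval is eventually mapped into $\mathcal F_{s^\star}$. Thus $F_{a^\star}$ is exact. Finally, $a^\star\to\infty$ as $k\to\infty$. ∎
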